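# A SHORT PROOF THAT PURE STRATEGIES SUFFICE AGAINST SEQUENCES WITH LIMITING FREQUENCIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix a real $r\times s$ matrix $A=\|a(i,j)\|$. At each time $n=1,2,\dots$ an experimenter names a row $y_n$, knowing only nature's earlier moves, and receives $a(y_n,x_n)$, where $x_n$ is the column then named by nature. Suppose that every column $j$ occurs in nature's sequence with a limiting frequency $q_j$. The best fixed row then earns $M=\max_i\sum_j a(i,j)q_j$ per play in the long run. The experimenter wants to earn as much without being told the $q_j$.

Hannan [5] and Blackwell [3] attained $M$ by randomizing, the former in expectation and the latter almost surely. Baum, Ferguson and Katz [2] showed that no randomization is needed. It is enough to choose the row with the best record at each of a sequence of times $n_k$ with $\liminf n_{k+1}/n_k>1$, and to keep that row until the next such time. Their proof, the only one known to us in print, rests on two averaging lemmas of two assertions each, stated without proof. It first treats the times $n_k$, and then reaches the remaining times by a separate computation with several error terms.

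We prove the same theorem in three short paragraphs, using no auxiliary result. The proof in [2] compares the payoff on a block of plays with the length of the block, which is awkward when the block has only just begun. We compare it with the total time elapsed, so that finished and unfinished blocks obey one estimate. Applying that estimate twice shows that the limiting error $L$ satisfies $L\le\theta L$ for some $\theta<1$. All times are treated together, and neither block averages nor a sum over the blocks is needed.

The strategy and the example below are from [2], and the individual devices are familiar. Writing a block sum as a difference of two partial sums, under the same growth condition, is standard in lacunary summability [4]. Comparing a player with a fixed row between changes of the leader is standard in online learning; see [6] and [1, §2.3]. The eventual rejection of inferior rows, and the use of an inequality $L\le\theta L$, are common elementary arguments. We claim only their arrangement into the present proof.

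**2. Example.** The experimenter guesses the successive terms of a sequence of zeros and ones, winning $1$ for a right guess and losing $1$ for a wrong one. Take the delicate case, in which the ones have density $\frac12$ and so $M=0$. If he always guesses the current majority, with ties going to $0$, he loses every play against $1,0,1,0,\dots$. Thus the growth condition on the $n_k$ cannot simply be dropped.

Suppose instead that he revises his guess only after plays $1,2,4,8,\dots$. Among the first $N$ terms, the numbers of zeros and ones differ by $o(N)$. Hence a constant guess, whichever it is, gains or loses only $o(N)$ on any interval of time within $[1,N]$. The last two such intervals cover more than half of $[1,N]$. The upper limit of the absolute value of his average payoff is therefore at most half of itself, and must be zero. The general case is the same, once the inferior rows have dropped out.

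**3. Main result.**

**THEOREM** (Baum, Ferguson and Katz). *Let $A=\|a(i,j)\|$ be a real $r\times s$ matrix and let $x_1,x_2,\dots$ belong to $\{1,\dots,s\}$. Write $Q_j(N)$ for the number of $n\le N$ with $x_n=j$, and assume that*

$$\lim_{N\to\infty}\frac{Q_j(N)}{N}=q_j\qquad(j=1,\dots,s).\tag{1}$$

*Let $1=n_1<n_2<\cdots$ be integers with $\liminf_k n_{k+1}/n_k>1$, and let $i_k$ be the least $i$ for which $\sum_j a(i,j)Q_j(n_k)$ is greatest. Put $y_1=1$, and $y_n=i_k$ for $n_k<n\le n_{k+1}$. Then*

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N a(y_n,x_n)=M=\max_i\sum_{j=1}^s a(i,j)q_j.\tag{2}$$

**PROOF.** Subtracting a constant from all entries of $A$ changes no $i_k$ and lowers both sides of (2) by that constant, so we may assume $M=0$. Denote the total payoffs of row $i$ and of the experimenter by

$$R_i(N)=\sum_{n=1}^N a(i,x_n)=\sum_{j=1}^s a(i,j)Q_j(N),\qquad T(N)=\sum_{n=1}^N a(y_n,x_n).$$

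By (1), each $R_i(N)/N$ converges, and the largest of the limits is $0$. A row with a negative limit eventually stays behind a row with limit $0$. Hence, for all large $k$, the leader $i_k$ is one of the finitely many rows for which $R_i(N)=o(N)$.

For $N>1$, let $N'=n_k$ be the last revision time strictly before $N$; it tends to infinity with $N$. Only the row $i_k$ is played at the times $N'+1,\dots,N$, so

$$T(N)-T(N')=R_{i_k}(N)-R_{i_k}(N')=o(N).\tag{3}$$

Applying (3) at $N$ and again at $N'$ gives $T(N)=T(N'')+o(N)$, where $N''=n_{k-1}$.

Since $N''/N<n_{k-1}/n_k$, the growth condition provides a constant $\theta<1$ with $N''\le\theta N$ for all large $N$. Therefore

$$\frac{|T(N)|}{N}\le\theta\,\frac{|T(N'')|}{N''}+o(1).$$

The number $L=\limsup_N|T(N)|/N$ is finite, being at most $\max_{i,j}|a(i,j)|$. As $N''\to\infty$, the last inequality gives $L\le\theta L$. Hence $L=0$, which is (2). ∎

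**REMARK.** The rule for breaking ties played no part, and the matrix served only to give each row a bounded sequence of payoffs with a convergent average. The proof therefore applies, with the same revision times and any rule for ties, to any finite family of bounded payoff sequences whose averages converge.
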